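# BAYES SUFFICIENCY, SUFFICIENCY, AND CONSISTENCY IN PRODUCTS OF BINARY MODELS AND IN GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

In dominated models, sufficiency, Bayes sufficiency and the preservation of mutual ϕ-information are equivalent. This paper examines two classes of models that need not be dominated. The first consists of the countable products of binary models on standard Borel spaces, where $\gamma_n$ denotes the squared Vincze–LeCam distance in the $n$th factor. If $\sum\gamma_n(1-\gamma_n)<\infty$, then any two pairwise singular Borel hypotheses can be tested without error. If the series diverges, then there are two $G_\delta$ hypotheses that have a consistent sequence of tests, and hence Bayes error zero for every prior, although in the minimax sense no Borel test is better than guessing. The second class is the Gaussian sequence model. Every hyperrectangle that is not contained in $\ell^2$ contains a $G_\delta$ parameter set which, at every noise level, has a weakly consistent but no strongly consistent sequence of Borel estimators. On this set the deletion of one coordinate is Bayes sufficient but not sufficient. Consequently, for a solid parameter space, the equivalence of the two concepts of sufficiency and the minimax theorem for tests hold on all Borel subsets if and only if the space lies in $\ell^2$.

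*Keywords:* Bayes sufficiency, sufficiency, Vincze–LeCam distance, consistency, deficiency, Gaussian sequence model

*Classification:* 62B05, 62B15, 62C20, 60G30, 28A05

## 1. INTRODUCTION

Kolmogorov [8] proposed to call a statistic $T$ sufficient if, for every prior, each posterior probability is almost surely a measurable function of $T$. This property is now known as *Bayes sufficiency*. *Sufficiency* in the sense of Halmos and Savage [5] requires, for every event $A$, one measurable function $k_A$ such that $P_\vartheta(A|T)=k_A(T)$ almost surely for all $\vartheta$. For dominated models Liese [12, Theorem 3.7] showed that both properties are equivalent to

$$I_\phi(T,\Theta)=I_\phi(X,\Theta)$$

for all priors and all convex $\phi$. Here $X$ is the observation, $\Theta$ is the random parameter, and $I_\phi$ is the ϕ-divergence between a joint distribution and the product of its marginals. The link between divergences and sufficiency in [12] is provided by the Vincze–LeCam distance

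$$LC^2(P,Q)=\int\Big(\frac{\mathrm dP}{\mathrm dR}-1\Big)^2\mathrm dR,\qquad R=\tfrac12(P+Q).$$

Some assumption is needed for such a theorem. Blackwell [1] proved that no Borel function identifies the limit of every sequence of 0–1 variables that converges in probability. Blackwell and Ramamoorthi [2] gave a Bayes sufficient statistic that is not sufficient. The underlying problem is whether decisions that are free of error under each prior can be replaced by one decision that is free of error at each parameter. It is treated systematically by Mauldin, Preiss and von Weizsäcker [14]; see also Breiman, LeCam and Schwartz [3]. Blackwell's argument exploits complete freedom in the choice of the dependence between the observations. It does not apply when a fixed signal is observed through independent noise with a given distribution. That is the standard situation in statistics and information theory, and for Gaussian noise it is the setting in which Lev, Peled and Peres [11] study exact detection and recovery.

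We first solve the problem for all products $\bigotimes_nP_n^{\vartheta_n}$, $\vartheta_n\in\{0,1\}$, of binary models on standard Borel spaces. The answer is a series criterion in the manner of Kakutani [6]. Put $\gamma_n=LC^2(P_n^0,P_n^1)$. If

$$\sum\nolimits_n\gamma_n(1-\gamma_n)<\infty,\tag{1.1}$$

then pairwise singular Borel hypotheses always have an error-free test. If (1.1) fails, then there are hypotheses with Bayes error $0$ for every prior and minimax error $1/2$ (Theorem 3.2).

We then turn to the model $X_n=\vartheta_n+\sigma Z_n$ with independent standard normal $Z_n$. Inside every hyperrectangle that is not contained in $\ell^2$ we construct one parameter set with two opposite properties (Theorem 4.1). However large $\sigma$ is, the whole signal can be estimated consistently from $T=(X_1,X_2,\dots)$. However small $\sigma>0$ is, no test based on $T$ decides between the two possible values of $\vartheta_0$ better, in the minimax sense, than a coin. Thus the linear statistic $T$ preserves every mutual ϕ-information, and yet it is not sufficient. For solid parameter spaces it follows that domination is exactly the condition under which Liese's theorem, and the minimax theorem of Kraft and LeCam [9], hold in all Borel submodels.

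Both negative results rest on a theorem about power functions in Section 2. Every power function becomes continuous on some infinite-dimensional face of the cube of parameters. The face can be located from noisy data by a procedure that depends only on the Borel rank of the test. The plan of the construction is borrowed from Friedberg's jump inversion [4], its transfinite iteration by MacIntyre [13], and fusion arguments as in Silver forcing. The new ingredient is Lemma 2.4, where contiguity allows the noise to supply the misleading information that these methods require.

Throughout, priors are countably additive. Tests take values in $[0,1]$, and tests, estimators and kernels are measurable with respect to the uncompleted product σ-algebra.

## 2. POWER FUNCTIONS ON FACES OF THE CUBE

The elements of $\mathbb N=\{0,1,\dots\}$ are called *cells*, and $C=\{0,1\}^{\mathbb N}$ carries the product topology. Fix a function $\lambda:\mathbb N\to\mathbb N$ that takes every value infinitely often. The cell $s$ has *level* $\lambda(s)$ and *weight* $w(s)=2^{-\lambda(s)}$.

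A *cell model* is a sequence of binary models $\{p_s^0,p_s^1\}$, $s\ge1$, in which $p_s^1$ is contiguous to $p_s^0$ within each level. This means that for every level $\ell$ and every $\eta>0$ there is a $\kappa>0$ such that, for all but finitely many cells $s$ of level $\ell$ and all tests $\chi$,

$$\int\chi\,\mathrm dp_s^0<\kappa\quad\Longrightarrow\quad\int\chi\,\mathrm dp_s^1<\eta.\tag{2.1}$$

For $\theta\in C$ let $E_\theta$ be the expectation under $\bigotimes_{s\ge1}p_s^{\theta(s)}$. The cell $0$ is not observed. If $\theta'$ arises from $\theta$ by switching a cell that satisfies (2.1) from $0$ to $1$, then Fubini's theorem gives, for every test $\chi$ on the product space,

$$E_\theta\chi<\kappa\quad\Longrightarrow\quad E_{\theta'}\chi<\eta.\tag{2.2}$$

By a *tree* we mean a finite binary decision tree whose inner nodes query cells of an input $\theta\in C$ and whose leaves carry outputs. The output of a tree $D$ is denoted by $D(\theta)$. Its *cost* on $\theta$ is the sum of the weights of the queries made. If $\tilde\theta$ is a random reading of $\theta$ with $\mathbb P(\tilde\theta(s)\ne\theta(s))\le c\,w(s)$ for all cells queried by $D$, then

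$$\mathbb P\big(D(\tilde\theta)\ne D(\theta)\big)\le c\cdot\operatorname{cost}(D,\theta).\tag{2.3}$$

**Definition 2.1.** A map $G:C\to C$ is an *embedding* if there is an injection $g:\mathbb N\to\mathbb N$ with

$$g(s)\ge s,\qquad\lambda(g(s))=\lambda(s),\qquad(Gx)(g(s))=x(s),$$

such that the values of $Gx$ outside $g(\mathbb N)$ do not depend on $x$. We call $g$ the *index map*, and we call $G$ *$n$-stable* if $g(s)=s$ for $s<n$.

An embedding is a homeomorphism onto a face $G(C)$ of the cube. The composition $GG'$ is an embedding with index map $g\circ g'$.

**Definition 2.2.** An *$\varepsilon$-locator* is a family $L=(L_{q,m})_{q,m\in\mathbb N}$ of trees such that, on every input, $L_{q,m}$

- queries only cells $s\ge q$ and has cost at most $\varepsilon2^{-q}$;
- outputs a map $\rho$, defined on a finite subset of $\{q,q+1,\dots\}$, with $\rho(s)\ge s$ and $\lambda(\rho(s))=\lambda(s)$.

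The locator *finds* the embedding $G$ if, for all $\theta\in G(C)$ and all $q$, each output $L_{q,m+1}(\theta)$ extends $L_{q,m}(\theta)$, and the union of these outputs is the restriction of $g$ to $\{q,q+1,\dots\}$.

**Lemma 2.3.**

a) For an $\varepsilon$-locator $L$ and an $\varepsilon'$-locator $L'$ there is an $(\varepsilon+\varepsilon')$-locator $L*L'$ that finds $GG'$ whenever $L$ finds $G$ and $L'$ finds $G'$.

b) For $\varepsilon_j$-locators $L^j$, $j\in\mathbb N$, with $\sum\varepsilon_j\le\varepsilon$, there is an $\varepsilon$-locator $L^\infty$ with the following property. If each $L^j$ finds an $(n+j)$-stable embedding $F_j$, then $L^\infty$ finds an $n$-stable embedding $F_\infty$ such that $F_\infty(C)\subseteq F_0\cdots F_j(C)$ for all $j$.

*Proof.* a) The tree $(L*L')_{q,m}$ first runs $L_{q,m}$ and obtains $\rho$. Let $m'\le m$ be the largest number such that the domain of $\rho$ contains every cell that occurs in $L'_{q,m'}$ as a query or as a value of an output. If there is no such number, the output is empty. Otherwise the tree runs $L'_{q,m'}$, replacing each query $s$ by $\rho(s)$, obtains $\rho'$, and outputs $\rho\circ\rho'$. Since $\rho$ preserves levels, this is an $(\varepsilon+\varepsilon')$-locator.

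On the input $GG'x$ the simulated tree receives the input $G'x$. Moreover $m'$ is nondecreasing in $m$ and tends to infinity. Hence $L*L'$ finds $GG'$.

b) Let $g_j$ be the index map of $F_0\cdots F_j$. Stability gives $g_j(s)=g_s(s)$ for $j\ge s$. Thus $f(s)=g_s(s)$ defines an injection whose range lies in each of the decreasing sets $g_j(\mathbb N)$. A cell outside some $g_j(\mathbb N)$ receives the value that it has on $F_0\cdots F_j(C)$. The remaining cells outside $f(\mathbb N)$ receive the value $0$. This defines $F_\infty$, with index map $f$.

Put $M^0=L^0$ and $M^j=M^{j-1}*L^j$. A run of $M^m_{q,m}$ produces, one after the other, the outputs $\rho_j$ of $M^j_{q,m}$ for $j\le m$. Let $L^\infty_{q,m}$ perform this run and output $s\mapsto\rho_s(s)$, for those $s\le m$ where this is defined. The cost is at most $\varepsilon2^{-q}$. As $M^s$ finds $F_0\cdots F_s$, the locator $L^\infty$ finds $F_\infty$. □

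The next lemma is the central step. Each free cell of the new face is announced by a *flag*, and no false flag is ever raised in the parameter. This is why the face can be located. On the other hand, by (2.2), the effect of a raised flag on a test can be imitated by the noise.

**Lemma 2.4.** For every $n\in\mathbb N$ and $\varepsilon>0$ there is an $\varepsilon$-locator $L$ with the following property. Let a cell model and an embedding $G$ be given, and let $\psi$ be the limit of a monotone sequence of tests $\psi_j$ whose power functions are continuous on $G(C)$. Then $L$ finds an $n$-stable embedding $F$ such that the power function of $\psi$ is continuous on $GF(C)$.

*Proof.* For $k\ge n$ and $t\in\mathbb N$ choose a *mark* $a(k,t)$, a *flag* $b(k,t)$ and a *data cell* $d(k,t)$. All these cells are distinct. Those with first index $k$ are at least $k$ and form *track $k$*. We require

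$$w(a(k,t))\le\varepsilon2^{-k-t-3},\qquad\lambda(b(k,t))=\ell_k,\qquad\lambda(d(k,t))=\lambda(k),$$

where $\ell_k$ satisfies $2^{-\ell_k}\le\varepsilon2^{-k-2}$.

The tree $L_{q,m}$ sets $\rho(s)=s$ for $q\le s<n$. For each $k$ with $\max(q,n)\le k\le m$ it queries $a(k,0),\dots,a(k,m)$. If one of these marks equals $1$, it takes the largest such $t$ and queries $b(k,t)$. If this flag equals $1$, it sets $\rho(k)=d(k,t)$. Track $k$ costs at most $\varepsilon2^{-k-1}$, so $L$ is an $\varepsilon$-locator.

Passing to $1-\psi_j$ if necessary, assume $\psi_j\uparrow\psi$. The functions $h_j(x)=E_{Gx}\psi_j$ are continuous on $C$ and increase to $h(x)=E_{Gx}\psi$.

We construct $F$ in stages $k=n,n+1,\dots$. At the beginning of stage $k$, each cell below some number $N_k$ either is free or has a fixed value. The free cells are $0,\dots,n-1$ and $d(i,t_i)$ for $n\le i<k$. Initially $N_n=n$.

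Let $Z_k$ be the set of all $x\in C$ that take the fixed values and that vanish at every cell $s\ge N_k$ which is a flag of any track or a mark of a track $i<k$. Let $H(x)$ be the sum of $h(x')$ over the finitely many $x'$ that differ from $x$ at most in the free cells. Define $H_j$ from $h_j$ in the same way. Take $\kappa$ from (2.1) for the level $\ell_k$ and $\eta=2^{-k}$. Choose $y\in Z_k$ and an index $j_k$, larger than the indices of the earlier stages, such that

$$H_{j_k}(y)>\sup\nolimits_{Z_k}H-\kappa.$$

By continuity there is an $M_k\ge N_k$ such that this inequality remains true at all points that agree with $y$ below $M_k$, and such that

$$|h_{j_k}(x)-h_{j_k}(x')|\le2^{-k}\quad\text{if $x$ and $x'$ agree below }M_k.\tag{2.4}$$

The terms of the sum $H-H_{j_k}$ are nonnegative. Therefore

$$h(x)-h_{j_k}(x)<\kappa\quad\text{if $x\in Z_k$ agrees with $y$ on }[N_k,M_k).\tag{2.5}$$

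Choose $t_k$ so large that all cells of track $k$ with second index $t\ge t_k$ are at least $M_k$, and that (2.1) holds for the cell $g(b(k,t_k))$. Let $N_{k+1}$ exceed the three cells with index $(k,t_k)$. On $[N_k,M_k)$ fix the values of $y$. Give $a(k,t_k)$ and $b(k,t_k)$ the value $1$, declare $d(k,t_k)$ free, and give all other cells of $[M_k,N_{k+1})$ the value $0$. This ends stage $k$.

If the flag $b(k,t_k)$ of a point of $Z_{k+1}$ is switched to $0$, the result is a point covered by (2.5). Applying (2.2) to the test $\psi-\psi_{j_k}$, we obtain

$$h-h_{j_k}<2^{-k}\quad\text{on }Z_{k+1}.\tag{2.6}$$

Let $F$ have the fixed values constructed above and the index map given by $f(s)=s$ for $s<n$ and $f(k)=d(k,t_k)$ for $k\ge n$. On $F(C)$, the only nonzero flag of track $k$ is $b(k,t_k)$, and the last nonzero mark of this track is $a(k,t_k)$. Hence $L$ finds $F$.

Finally, let $x\in F(C)$, and let $\tilde x$ agree with $x$ below $M_{k+1}$ and vanish elsewhere. Then $\tilde x\in Z_{k+1}$. By (2.4) and (2.6),

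$$h_{j_{k+1}}(x)\le h(\tilde x)+2^{-k}\le h_{j_k}(\tilde x)+2\cdot2^{-k}\le h_{j_k}(x)+3\cdot2^{-k}.$$

Thus $h_{j_k}\to h$ uniformly on $F(C)$, and $h$ is continuous there. □

Let $\mathcal T_0$ be the class of tests that depend on finitely many cells. For a countable ordinal $\alpha>0$ let $\mathcal T_\alpha$ consist of the limits of monotone sequences from $\bigcup_{\beta<\alpha}\mathcal T_\beta$. These classes increase with $\alpha$, and their union $\mathcal T$ contains every test. Indeed, consider the measurable sets $A$ in the product of the sample space with $[0,1]$ for which the Lebesgue measure of the section $A_x$, as a function of $x$, belongs to $\mathcal T$. They form a monotone class that contains the algebra of cylinder sets. Hence every measurable set has this property, in particular the subgraph of a test.

**Proposition 2.5.** For every countable ordinal $\alpha$, every $n\in\mathbb N$ and every $\varepsilon>0$ there is an $\varepsilon$-locator $L(\alpha,n,\varepsilon)$ with the following property. For every cell model, every embedding $G$ and every $\psi\in\mathcal T_\alpha$, it finds an $n$-stable embedding $F$ such that the power function of $\psi$ is continuous on $GF(C)$.

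*Proof.* For $\alpha=0$ take the identity for $F$, and let $L_{q,m}$ output the identity on $\{q,\dots,m\}$ without any query.

For $\alpha>0$ fix a nondecreasing sequence $\beta_j<\alpha$ such that every $\beta<\alpha$ is at most some $\beta_j$. Put $L^j=L(\beta_j,n+j,\varepsilon2^{-j-2})$ and form the $(\varepsilon/2)$-locator $L^\infty$ of Lemma 2.3. Let $L'$ be the locator of Lemma 2.4 for $n$ and $\varepsilon/2$. Define $L(\alpha,n,\varepsilon)=L^\infty*L'$.

Let $\psi$ be the monotone limit of tests $\psi_i$ from lower classes. Choose $j(0)<j(1)<\cdots$ with $\psi_i\in\mathcal T_{\beta_{j(i)}}$. Put $\chi_{j(i)}=\psi_i$, and $\chi_j=0$ for all other $j$. The induction hypothesis yields, successively, $(n+j)$-stable embeddings $F_j$ found by $L^j$ such that the power function of $\chi_j$ is continuous on $GF_0\cdots F_j(C)$. All $\psi_i$ then have continuous power functions on $GF_\infty(C)$. Lemma 2.4, applied to $GF_\infty$, gives an embedding $F'$, and $F=F_\infty F'$ has the required properties. □

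The locator in Proposition 2.5 does not depend on $G$. Its description can therefore be stored in the fixed cells of $G$, and this leads to one procedure that serves for all $\alpha$.

**Theorem 2.6.** There are a $G_\delta$ set $\Lambda\subseteq C$ and trees $U_m$ that never query the cell $0$, with the following properties.

a) For every $\theta\in\Lambda$ the output $U_m(\theta)$ is an initial segment of $\theta$. As $m\to\infty$, its length tends to infinity and $\operatorname{cost}(U_m,\theta)\to0$.

b) For every cell model, every test $\psi$ and every $\eta>0$ there are $\theta^0,\theta^1\in\Lambda$ with $\theta^i(0)=i$ and $|E_{\theta^1}\psi-E_{\theta^0}\psi|<\eta$.

*Proof.* Enumerate as $W_0,W_1,\dots$ all trees that do not query $0$ and whose outputs are finite binary words. Let $W_0$ make no query and output the empty word. Choose distinct nonzero *code cells* $c(m,r)$, $1\le r\le m$, with $\lambda(c(m,r))=2m$. The tree $U_m$ counts the number $d_m(\theta)$ of ones in $c(m,1),\dots,c(m,m)$ and then runs $W_{d_m(\theta)}$. Let $k_m(\theta)$ be the length of its output.

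Define $\Lambda$ as the set of all $\theta$ such that $\sup_mk_m(\theta)=\infty$ and, for every $m$, the word $U_m(\theta)$ is an initial segment of $\theta$ and

$$k_m(\theta)\le k_{m+1}(\theta),\qquad\operatorname{cost}(W_{d_m(\theta)},\theta)\le4\cdot2^{-k_m(\theta)}.$$

The first condition defines a $G_\delta$ set and the others define closed sets. Reading the code costs $m4^{-m}$, so a) holds.

To prove b), fix a level preserving injection $g$ with $g(s)\ge s$ whose range avoids $0$ and the code cells. This is possible because each level contains only finitely many code cells. Fix also distinct cells $v(q,s)\ge q$, for $q\ge1$ and $0\le s\le q$, with $w(v(q,s))\le2^{-q}/(q+1)$.

Let $\psi\in\mathcal T_\alpha$ and $L=L(\alpha,0,1)$. We define trees $D_r$ that work on the sequence $\theta\circ g$. For $q=r,r-1,\dots,1$, the tree $D_r$ performs the following step. It runs $L_{q,r}$ and obtains $\rho$. If $\rho$ is defined at all of $v(q,0),\dots,v(q,q)$, it queries their images under $\rho$. If the last of these $q+1$ answers is $1$, it outputs the first $q$ answers and stops. If no step leads to a stop, the output is empty. Step $q$ costs at most $2\cdot2^{-q}$, so an output of length $k$ costs at most $4\cdot2^{-k}$.

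Let $r(m)$ be the largest $r\le m$ for which $D_r$ occurs among $W_0,\dots,W_m$; note that $D_0=W_0$. Then $r(m)$ is nondecreasing and tends to infinity. For $i=0,1$ let $G_i$ be the embedding with index map $g$ and the following fixed values: the cell $0$ has the value $i$, the code cells make $U_m$ run $D_{r(m)}$, and all other fixed cells vanish.

Proposition 2.5 gives an embedding $F$, found by $L$, such that

$$x\longmapsto E_{G_0Fx}\psi=E_{G_1Fx}\psi$$

is continuous. Choose $N\ge1$ such that any two values of this function at points vanishing below $N$ differ by less than $\eta$. Define $x^i\in C$ by

$$x^i(v(q,q))=1,\qquad x^i(v(q,s))=(G_iFx^i)(s)\qquad(q\ge N,\ s<q),$$

and by $x^i=0$ at all other cells. This is a valid recursion, because $(G_iFx)(s)$ depends only on $x(0),\dots,x(s)$ and $s<v(q,s)$. Put $\theta^i=G_iFx^i$. Both $x^0$ and $x^1$ vanish below $N$, so the two powers differ by less than $\eta$.

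On the input $\theta^i$, step $q$ of $D_r$, if reached, stops exactly when $q\ge N$ and $L_{q,r}$ has located all $v(q,s)$. The output is then $(\theta^i(0),\dots,\theta^i(q-1))$. Since $L$ finds $F$, the length of the output is nondecreasing in $r$ and unbounded. Hence $\theta^i\in\Lambda$. □

## 3. VINCZE–LECAM DISTANCE, SUFFICIENCY, AND BAYES SUFFICIENCY

Let $\{P_n^0,P_n^1\}$, $n\in\mathbb N$, be arbitrary binary models on standard Borel spaces. The observation $X=(X_n)$ has the distribution $P_\vartheta=\bigotimes_nP_n^{\vartheta_n}$, where $\vartheta\in\{0,1\}^{\mathbb N}$. Put

$$R_n=\tfrac12(P_n^0+P_n^1),\qquad\mu_n=\frac{\mathrm dP_n^1}{\mathrm dR_n}-1,\qquad\gamma_n=\int\mu_n^2\,\mathrm dR_n=LC^2(P_n^0,P_n^1).$$

Then $|\mu_n|\le1$, and the $R_n$-densities of $P_n^1$ and $P_n^0$ are $1+\mu_n$ and $1-\mu_n$. It follows that

$$\int\mu_n\,\mathrm dP_n^1=\gamma_n,\qquad\int\mu_n\,\mathrm dP_n^0=-\gamma_n.\tag{3.1}$$

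The Hellinger integral $H_n=\int(1-\mu_n^2)^{1/2}\,\mathrm dR_n$ of order $1/2$ satisfies

$$1-\gamma_n\le H_n\le(1-\gamma_n)^{1/2}.\tag{3.2}$$

If (1.1) fails, a cell model can be built from mixtures over finite blocks of observations.

**Lemma 3.1.** Suppose that $\sum\gamma_n(1-\gamma_n)=\infty$. Then there are disjoint finite sets $I_s\subset\mathbb N$, $s\ge1$, disjoint sets $A_s^0,A_s^1\subseteq\{0,1\}^{I_s}$, and priors on these sets, such that

a) a $\{0,1\}$-valued function of $(X_n)_{n\in I_s}$ equals $i$ with probability at least $1-w(s)$ under every parameter in $A_s^i$, $i=0,1$;

b) the mixture distributions $p_s^0,p_s^1$ of $(X_n)_{n\in I_s}$ under these priors form a cell model.

*Proof.* We first construct infinitely many disjoint finite *groups* $J\subset\mathbb N$, each with two disjoint nonempty sets $B^+,B^-\subseteq\{0,1\}^J$. Let $Q^\pm$ denote the uniform mixtures over $B^\pm$, and let $1\pm\mu$ be their densities with respect to $\frac12(Q^++Q^-)$. The groups will satisfy

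$$\gamma:=LC^2(Q^+,Q^-)\in\big[\tfrac14,\tfrac{15}{16}\big],\qquad E_\vartheta\mu=\pm\gamma\quad\text{for every }\vartheta\in B^\pm.\tag{3.3}$$

Suppose that $\sum_{\gamma_n\le1/2}\gamma_n=\infty$. By (3.2) the corresponding $H_n$ are at least $1/2$ and have product zero. Hence these indices contain infinitely many disjoint groups with $\prod_JH_n\in[\frac14,\frac12]$. Let $B^+=\{(1,\dots,1)\}$ and $B^-=\{(0,\dots,0)\}$. Hellinger integrals are multiplicative, so (3.1) and (3.2), applied to $Q^\pm$, give (3.3).

Otherwise $\sum_{\gamma_n>1/2}(1-\gamma_n)=\infty$, and we can choose groups with $\prod_J\gamma_n\in[\frac14,\frac12]$. Let $B^\pm=\{\vartheta:\prod_J(2\vartheta_n-1)=\pm1\}$. Then $Q^\pm$ has the density $1\pm\prod_J\mu_n$ with respect to $\bigotimes_JR_n$. Thus $\mu=\prod_J\mu_n$ and $\gamma=\prod_J\gamma_n$, and (3.3) follows from (3.1).

Now let $I_s$ be the union of $N=N_s\ge\max(s,16\cdot2^{\lambda(s)})$ groups, with no group used twice. Denote their functions and constants by $\mu^{(r)}$ and $\gamma^{(r)}$, $1\le r\le N$. We consider only parameters whose restriction to the $r$th group lies in $B^+$ or $B^-$, and we write $\xi_r=\pm1$ accordingly. With $t=2^{\lambda(s)/2}$ put

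$$S=\sum\nolimits_r\gamma^{(r)}\xi_r,\qquad A_s^0=\{S\le-t\sqrt N\},\qquad A_s^1=\{S\ge t\sqrt N\}.$$

Both sets are nonempty. Under a fixed parameter, $\sum_r\mu^{(r)}$ has mean $S$ and variance at most $N$. By Chebyshev's inequality, the indicator of $\{\sum_r\mu^{(r)}>0\}$ satisfies a).

Let $\mathbb P$ be the joint distribution that arises when the $\xi_r$ are independent symmetric signs and the parameters of the groups are drawn independently and uniformly from the corresponding sets $B^\pm$. Let $R$ be the distribution of $Y=(X_n)_{n\in I_s}$ under $\mathbb P$. As priors we take the conditional distributions given $A_s^i$, so that

$$\frac{\mathrm dp_s^i}{\mathrm dR}=\frac{\mathbb P(A_s^i|Y)}{\mathbb P(A_s^i)}.$$

For every test $\chi$ and every $u>0$ this implies

$$\mathbb P(A_s^1)\int\chi\,\mathrm dp_s^1\le\int\chi\,\mathrm dR\le R\big(\mathbb P(A_s^0|Y)<u\big)+\frac1u\int\chi\,\mathrm dp_s^0.\tag{3.4}$$

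Let $s\to\infty$ within one level, so that $t$ is fixed and $N\to\infty$. With $\Phi$ the standard normal distribution function, the central limit theorem gives $\liminf\mathbb P(A_s^1)\ge\Phi(-4t)$. Given $Y$, the $\xi_r$ are independent with means $\mu^{(r)}$. The conditional mean and variance of $S$ are

$$M=\sum\nolimits_r\gamma^{(r)}\mu^{(r)},\qquad V=\sum\nolimits_r(\gamma^{(r)})^2\big(1-(\mu^{(r)})^2\big).$$

They satisfy $EM^2\le N$, $EV\ge N/256$ and $\operatorname{Var}V\le N$. Hence, for any fixed $K>0$, we have $|M|\le K\sqrt N$ and $V\ge N/512$ outside an event of probability at most $K^{-2}+o(1)$. Where these inequalities hold, the Berry–Esseen theorem yields

$$\mathbb P(A_s^0|Y)\ge\Phi\big(-\sqrt{512}\,(t+K)\big)-O(N^{-1/2}).$$

Thus the upper limit of the first term on the right of (3.4) tends to zero with $u$. This proves (2.1). □

By *hypotheses* we mean disjoint nonempty Borel sets $\Delta_0,\Delta_1\subseteq\{0,1\}^{\mathbb N}$. A test $\psi$ is *perfect* if $E_\vartheta\psi=i$ on $\Delta_i$. It is *strictly unbiased* if $\sup_{\Delta_0}E_\vartheta\psi<\inf_{\Delta_1}E_\vartheta\psi$. A sequence of tests $\psi_m$ is *consistent* if $E_\vartheta\psi_m\to i$ for every $\vartheta\in\Delta_i$. In the *labelled model*, with parameter set $\Delta_0\cup\Delta_1$, one observes $(I,X)$, where $I=i$ for $\vartheta\in\Delta_i$.

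**Theorem 3.2.** For every sequence of binary models on standard Borel spaces the following conditions are equivalent.

*A)* $\sum_n\gamma_n(1-\gamma_n)<\infty$.

*B)* Hypotheses with $P_\vartheta\perp P_{\vartheta'}$ for all $\vartheta\in\Delta_0$, $\vartheta'\in\Delta_1$ always have a perfect test.

*C)* In every labelled model, Bayes sufficiency of the statistic $X$ implies its sufficiency.

*D)* Hypotheses with a consistent sequence of tests always have a perfect test.

*E)* $G_\delta$ hypotheses with a consistent sequence of tests, each based on finitely many observations, always have a strictly unbiased test.

*Proof.* We establish the cycle

$$A)\ \to\ B)\ \to\ C)\ \to\ D)\ \to\ E)\ \to\ A).$$

$A)\to B)$: Let $J=\{n:\gamma_n>1/2\}$ and $Y(x)=(1_{\{\mu_n(x_n)>0\}})_{n\in J}$. For $n\in J$ we have $P_\vartheta(Y_n\ne\vartheta_n)\le\int(1-\mu_n^2)\,\mathrm dR_n=1-\gamma_n$. Write $y\sim\vartheta$ if $y\in\{0,1\}^J$ differs from $(\vartheta_n)_{n\in J}$ in only finitely many places. The Borel–Cantelli lemma gives $Y\sim\vartheta$, $P_\vartheta$-a.s.

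Fix positive weights with sum one on the finite subsets of $J$. For $y\in\{0,1\}^J$ let $\nu_y$ be the corresponding mixture of the distributions

$$\bigotimes\nolimits_{n\notin J}R_n\otimes\bigotimes\nolimits_{n\in J}P_n^{z_n},$$

where $z$ arises from $y$ by switching the entries in a finite subset. The products of the densities $1\pm\mu_n$, $n\notin J$, form a martingale whose second moments are bounded by $\prod_{n\notin J}(1+\gamma_n)<\infty$. Therefore $P_\vartheta\ll\nu_y$ whenever $y\sim\vartheta$.

Take increasing finite partitions that generate the σ-algebra of the sample space. Let $B_k(x)$ be the member of the $k$th partition that contains $x$. With ratios having a zero denominator read as $0$, put

$$S_{\vartheta,y}=\Big\{x:\liminf_k\frac{P_\vartheta(B_k(x))}{\nu_y(B_k(x))}>0\Big\}.$$

The condition is jointly Borel in $(\vartheta,y,x)$. For $y\sim\vartheta$ it describes, up to a $\nu_y$-null set, the set where $\mathrm dP_\vartheta/\mathrm d\nu_y>0$. Let $\mathcal A_i$ be the set of pairs $(y,B)$, with $B$ a member of one of the partitions, such that

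$$\nu_y(B\cap S_{\vartheta,y})>\tfrac12\nu_y(B)\quad\text{for some }\vartheta\in\Delta_i\text{ with }y\sim\vartheta.$$

The sets $\mathcal A_0$ and $\mathcal A_1$ are analytic, and they are disjoint by pairwise singularity. Lusin's separation theorem [7, Theorem 14.7] provides a Borel set $\mathcal W\supseteq\mathcal A_1$ disjoint from $\mathcal A_0$. Put $\psi(x)=1$ if $(Y(x),B_k(x))\in\mathcal W$ for all large $k$, and $\psi(x)=0$ otherwise.

Let $\vartheta\in\Delta_i$. For each of the countably many $y\sim\vartheta$, Lévy's martingale theorem under $\nu_y$ shows that $(y,B_k(X))\in\mathcal A_i$ for all large $k$, $P_\vartheta$-a.s. Since $Y\sim\vartheta$ almost surely, $\psi$ is perfect.

$B)\to C)$: Take the uniform prior on two points $\vartheta\in\Delta_0$ and $\vartheta'\in\Delta_1$. The posterior probability of $\vartheta'$ is $I$. By Bayes sufficiency it is almost surely a function of $X$, so $P_\vartheta\perp P_{\vartheta'}$. Hence there is a perfect test $\psi$. The functions

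$$k_A(x)=\psi(x)1_A(1,x)+(1-\psi(x))1_A(0,x)$$

show that $X$ is sufficient.

$C)\to D)$: If $(\psi_m)$ is consistent, then by dominated convergence $\psi_m(X)\to I$ in probability under every prior. So $I$ is almost surely a function of $X$, and $X$ is Bayes sufficient. By $C)$ it is sufficient, and $k_{\{I=1\}}$ is a perfect test.

$D)\to E)$: A perfect test is strictly unbiased.

$E)\to A)$: Suppose that the series diverges, and use the objects of Lemma 3.1 and Theorem 2.6. Let $\Delta_i$ consist of all $\vartheta$ that vanish outside $\bigcup_sI_s$ and for which there is a $\theta\in\Lambda$ with

$$\theta(0)=i,\qquad(\vartheta_n)_{n\in I_s}\in A_s^{\theta(s)}\quad(s\ge1).$$

The set $\Delta_i$ is the inverse image of $\Lambda$ under a continuous map defined on a closed set, so it is a $G_\delta$ set. The two sets are nonempty by Theorem 2.6 b). They are disjoint by part a) of that theorem, because the trees $U_m$ do not query the cell $0$.

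Read the cells with the functions of Lemma 3.1 a), and run $U_m$ on these readings. Let $\psi_m$ be the first bit of the output, or $0$ if the output is empty. By (2.3) and Theorem 2.6 a) this sequence is consistent.

Now let $\psi$ be any test. Integrating out the observations outside $\bigcup_sI_s$ gives a test in the cell model $\{p_s^0,p_s^1\}$. Its power at a point $\theta\in\Lambda$ is an average of values $E_\vartheta\psi$ with $\vartheta\in\Delta_{\theta(0)}$. Theorem 2.6 b) therefore gives $\inf_{\Delta_1}E_\vartheta\psi\le\sup_{\Delta_0}E_\vartheta\psi$, and $E)$ fails. □

**Example 3.3.** The conditions fail if all factors equal one binary model whose two distributions are neither identical nor singular. This covers independent coins with success probabilities in $\{1/3,2/3\}$, and bits that are erased independently with probability $1/2$.

For $P_n^0=N(0,1)$ and $P_n^1=N(a_n,1)$ with $a_n>0$, the quantity $\gamma_n$ has the order $a_n^2$ for small $a_n$, and $1-\gamma_n$ has the order $\Phi(-a_n/2)$ for large $a_n$. Hence the conditions hold for $a_n=(n+1)^{-\beta}$, $\beta\ge0$, exactly when $\beta>1/2$. They hold for $a_n^2=c\ln(n+2)$ exactly when $c>8$.

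**Remark 3.4.** Hypotheses violating $E)$ cannot both be σ-compact. For convex, weakly compact sets of distributions on a metric space, the infimum of the sum of the two maximal error probabilities equals one minus the distance between the sets in the metric $\sup_A|P(A)-Q(A)|$; see Larsson, Ramdas and Ruf [10, Theorem 1.8]. Apply this to the mixtures over increasing compact subsets that exhaust the hypotheses. If a consistent sequence exists, these mixtures are mutually singular, and one obtains tests with errors at most $2^{-j}$ on the $j$th subsets. Their upper limit is a perfect test.

The meaning of measurability also matters. Under the continuum hypothesis, Mokobodzki's medial limit [15] turns every consistent sequence into a universally measurable perfect test.

## 4. SUFFICIENCY AND DEFICIENCY IN GAUSSIAN WHITE NOISE

In this section $P_\vartheta=\bigotimes_{n\ge0}N(\vartheta_n,\sigma^2)$, where $\vartheta\in\mathbb R^{\mathbb N}$ and $\mathbb R^{\mathbb N}$ has the product topology. Let $T=(X_1,X_2,\dots)$ be the statistic that deletes $X_0$. As in [12], we measure deficiency by means of stochastic kernels $K$ and the distance $\|P-Q\|=\int|\mathrm dP-\mathrm dQ|$. For a parameter set $\Delta$ put

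$$\delta(T)=\inf_K\sup_{\vartheta\in\Delta}\|K(P_\vartheta\circ T^{-1})-P_\vartheta\|.$$

Here cells can be formed without mixing. As a result the whole parameter becomes estimable, and one parameter set serves for all noise levels.

**Theorem 4.1.** Let $a\notin\ell^2$ with $a_0\ne0$. There are a $G_\delta$ set

$$\Delta\subseteq\{\vartheta:\ \vartheta_0\in\{0,a_0\},\ |\vartheta_n|\le|a_n|\text{ for all }n\}$$

and estimators $\hat\vartheta_m$, each based on finitely many coordinates of $T$, such that the following statements hold for every $\sigma>0$.

a) For every $\vartheta\in\Delta$, the estimators $\hat\vartheta_m$ converge to $\vartheta$ coordinatewise in probability.

b) For every test $\psi$ and every $\eta>0$ there are $\vartheta,\vartheta'\in\Delta$ with $\vartheta_0=0$, $\vartheta_0'=a_0$ and $|E_\vartheta\psi(T)-E_{\vartheta'}\psi(T)|<\eta$.

c) No sequence of estimators based on $X$ converges almost surely to $\vartheta_0$ for all $\vartheta\in\Delta$.

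d) The statistic $T$ is Bayes sufficient, and $I_\phi(T,\Theta)=I_\phi(X,\Theta)$ for every prior on $\Delta$ and every convex $\phi$.

e) The statistic $T$ is not sufficient, and $\delta(T)=2\Phi\big(|a_0|/(2\sigma)\big)-1$.

A set $\mathcal K\subseteq\mathbb R^{\mathbb N}$ is *solid* if $a\in\mathcal K$ and $|\vartheta_n|\le|a_n|$ for all $n$ imply $\vartheta\in\mathcal K$. Hyperrectangles, ellipsoids, $\ell^p$ balls and Besov bodies, in their usual coordinate form, are solid. We write $P\Pi=\int P_\vartheta\,\Pi(\mathrm d\vartheta)$, and $b_{1/2}(P,Q)$ denotes the minimal Bayes error for equal prior weights.

**Corollary 4.2.** For a solid set $\mathcal K$ and any fixed $\sigma>0$ the following conditions are equivalent.

*A)* $\mathcal K\subseteq\ell^2$.

*B)* For every Borel set $\Delta\subseteq\mathcal K$, every Bayes sufficient statistic of the model $(P_\vartheta)_{\vartheta\in\Delta}$ is sufficient.

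*C)* For all disjoint nonempty Borel sets $\Delta_0,\Delta_1\subseteq\mathcal K$,

$$\inf_\psi\frac12\Big[\sup_{\Delta_0}E_\vartheta\psi+\sup_{\Delta_1}E_\vartheta(1-\psi)\Big]=\sup_{\Pi_0,\Pi_1}b_{1/2}(P\Pi_0,P\Pi_1),\tag{4.1}$$

where $\Pi_i$ runs through the priors on $\Delta_i$.

If $A)$ fails, there are $G_\delta$ hypotheses for which the left side of (4.1) is $1/2$ and the right side is $0$.

*Proof.* Divide $\{1,2,\dots\}$ into finite intervals $I_s$, $s\ge1$, with $\sum_{n\in I_s}a_n^2\ge(\lambda(s)+1)^2$. Let $u_s$ be the positive multiple of $a1_{I_s}$ with Euclidean norm $\lambda(s)+1$, and let $u_0=(a_0,0,0,\dots)$. The map $\theta\mapsto\sum_s\theta(s)u_s$ is a homeomorphism of $C$ onto a compact subset of the hyperrectangle. Let $\Delta$ be the image of $\Lambda$.

For $s\ge1$ let $p_s^i$ be the distribution of $(X_n)_{n\in I_s}$ when $\theta(s)=i$. The Cauchy–Schwarz inequality gives

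$$\Big(\int\chi\,\mathrm dp_s^1\Big)^2\le\exp\Big\{\frac{(\lambda(s)+1)^2}{\sigma^2}\Big\}\int\chi\,\mathrm dp_s^0$$

for every test $\chi$. So these distributions form a cell model, and b) follows from Theorem 2.6 b).

Read the cell $s$ as $1$ if $\langle X,u_s\rangle>\frac12\|u_s\|_2^2$, and as $0$ otherwise. This rule does not involve $\sigma$. Its error probability is

$$\Phi\Big(-\frac{\lambda(s)+1}{2\sigma}\Big)\le c_\sigma w(s)$$

for some constant $c_\sigma$. If $U_m$, applied to these readings, outputs the word $(z_0,\dots,z_{k-1})$, put $\hat\vartheta_m=\sum_{s<k}z_su_s$. Then a) follows from (2.3) and Theorem 2.6 a).

Suppose that there were a sequence as in c). The indicator of the event that it converges to $a_0$ would be a perfect test for $\vartheta_0=0$ against $\vartheta_0=a_0$. The two possible distributions of $X_0$ are equivalent. Integrating this test over $x_0$ with respect to $N(0,\sigma^2)$ would therefore give a perfect test based on $T$, which contradicts b).

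Under any prior, a) and dominated convergence show that $\hat\vartheta_m\to\Theta$ in probability. Hence $\Theta=f(T)$ almost surely for a measurable $f$ that depends on the prior. The posterior is the point mass at $f(T)$, and $T$ is Bayes sufficient. Consider the kernel that supplements $T$ by a draw from $N(f_0(T),\sigma^2)$ and leaves $\Theta$ unchanged. It maps the joint distribution of $(T,\Theta)$ to that of $(X,\Theta)$, and it does the same for the products of the marginals. Since ϕ-divergences do not increase under kernels [12, Theorem 3.1], we obtain both inequalities between $I_\phi(T,\Theta)$ and $I_\phi(X,\Theta)$. This proves d).

To prove e), put $\tau=2\Phi(|a_0|/(2\sigma))-1$ and $A=\{|X_0-a_0|<|X_0|\}$. Then $P_{\vartheta'}(A)-P_\vartheta(A)=\tau$ whenever $\vartheta_0=0$ and $\vartheta'_0=a_0$. If $T$ were sufficient, the test $k_A$ would violate b). For any kernel $K$, statement b) with $\psi=K(A|\cdot)$ gives

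$$\tau\le\sup_{\vartheta\in\Delta}\|K(P_\vartheta\circ T^{-1})-P_\vartheta\|+\eta$$

for every $\eta>0$. Thus $\delta(T)\ge\tau$. The value $\tau$ is attained by drawing $X_0$, independently of $T$, from $\frac12N(0,\sigma^2)+\frac12N(a_0,\sigma^2)$.

It remains to prove the Corollary. If $\mathcal K\subseteq\ell^2$, the model is dominated by $P_0$; see [6]. Then $B)$ holds by [12, Theorem 3.7]. Condition $C)$ holds by the theorem of Kraft and LeCam, which states that (4.1) is valid for dominated hypotheses, already with finitely supported priors; see [9] and [10, Theorem 1.1].

If $\mathcal K$ contains a point $a\notin\ell^2$, we may renumber the coordinates so that $a_0\ne0$. The set $\Delta$ of the Theorem lies in $\mathcal K$ and violates $B)$. The sets

$$\Delta_i=\{(0,\vartheta_1,\vartheta_2,\dots):\ \vartheta\in\Delta,\ \vartheta_0=ia_0\},\qquad i=0,1,$$

are $G_\delta$ subsets of $\mathcal K$. By a) they are disjoint and have a consistent sequence of tests, so the right side of (4.1) is $0$. On these sets $X_0$ is pure noise and can be integrated out of any test. By b) the left side of (4.1) is therefore $1/2$. □

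**Remark 4.3.** The mean of $r$ independent copies of $X$ is sufficient and follows the same model with noise level $\sigma/\sqrt r$. Hence the phenomena of Theorem 4.1 persist, on the same set $\Delta$, for any finite number of replications. For the unit ball of $\ell^p$, the conditions of Corollary 4.2 hold exactly when $p\le2$.
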